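# Learning Boosted Control Functions: Countability and the √n horizon of distribution generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Under hidden confounding and additive shifts, the boosted control function (BCF) of Gnecco, Peters, Engelke and Pfister improves on the structural function by the same margin at every shift. It is also identifiable. We ask whether a function fitted to $n$ observations can inherit this guarantee. Typically it cannot, even when the structural function is known: for every estimator and almost every first-stage matrix, the entire improvement is lost in the worst case. We characterize the model classes over which the guarantee can be learned. If the noise law is unrestricted, learning is possible exactly when the shifts are of smaller order than $\sqrt n$ or their span is known to belong to a countable family. At the critical scale $\sqrt n$ we determine the exact optimal risk. It is attained by a kernel smoother whose bandwidth grows with the leverage of the test point.

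## 1 Introduction

Causal models are attractive for prediction because their guarantees need not deteriorate as the test distribution moves away from the training distribution. Predictors with invariant residuals have been built from subsets of the covariates (Rojas-Carulla et al., 2018), from moment conditions (Rothenhäusler et al., 2021) and from the structural function itself (Christiansen et al., 2022).

Gnecco et al. (2023) study the confounded model
$$Y=f_0(X)+U,\qquad X=MZ+V,\qquad (U,V)\perp\!\!\!\perp Z, \tag{1}$$
in which the law of $Z$ may change at test time. If the columns of $R$ span $\ker(M^\top)$, then $R^\top X=R^\top V$ is unaffected by such changes. Building on the control function approach (Newey et al., 1999), they define the boosted control function
$$f_\star(x)=f_0(x)+\mathrm E[U\mid R^\top X=R^\top x].$$
They give conditions under which it is identifiable and worst-case optimal. We call its second summand the boosting term.

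These guarantees concern the population. So do the invariance guarantees in the distributional extension of Holovchak et al. (2026). The convergence rate in Gnecco et al. (2023) treats $M$ as known and measures error under the training distribution. Known impossibility results for such shifts rest on a failure of identification or on the extrapolation of unknown functions (Christiansen et al., 2022; Kostin et al., 2024). In other models, Kamath et al. (2021) show that invariant risk minimization is fragile under sampling, and Kostin et al. (2026) study the finite-sample value of invariance for domain adaptation.

We ask whether *any fitted function* can approach the worst-case risk of the BCF. To our knowledge this has not been studied. A linear boosting term with a slightly wrong $R$ has infinite worst-case risk. But an estimator may be bounded and nonlinear, and it may try to infer the error in $R$ from the test point itself. Our lower bounds cover all estimators.

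We obtain four results.

1. For almost every $M$, the worst-case risk of a fitted function is almost surely at least that of $f_0$, at every sample size (Theorem 3).
2. A class of models is learnable if and only if it splits into countably many pieces within which it is cheap to be invariant for two models at once (Theorem 5).
3. For shifts of size $t\sqrt n$, the optimal risk converges to an explicit curve that rises from the risk of $f_\star$ to that of $f_0$. One estimator attains the whole curve, up to an arbitrarily small clipping error (Theorems 8 and 9).
4. With unrestricted noise, only countable prior knowledge of $\operatorname{im}(M)$ allows the full guarantee to reach the scale $\sqrt n$ (Theorem 10).

Several tools are classical. The lower bounds use diffuse priors for location problems (Girshick and Savage, 1951) and Le Cam's two-point method. Selecting among countably many closed hypotheses goes back to Cover (1973) and Dembo and Peres (1994). Countable decompositions also describe nonuniform learnability in classification (Benedek and Itai, 1994). The passage from a cone condition to a Lipschitz graph is standard in geometric measure theory (Mattila, 1995, Chapter 15). Using the density of a test-time covariate error as a smoothing kernel follows Delaigle et al. (2007).

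## 2 Distribution Generalization from Finite Samples

We work in the underidentified case of (1), with fewer exogenous variables than covariates.

**Setting 1 (Models and data).** Fix integers $1\le q<p$, a measurable function $f_0:\mathbb R^p\to\mathbb R$, and a law $Q_{\rm tr}$ on $\mathbb R^q$ with mean zero and identity covariance. A *model* is a pair $\theta=(M,\Lambda)\in\mathcal M\times\mathcal L$, where:

- $\mathcal M$ is the set of $p\times q$ matrices of rank $q$;
- $\mathcal L$ is the set of laws of $(U,V)\in\mathbb R^{1+p}$ that have mean zero, finite second moments and a Lebesgue density, and under which the density of $V$ is almost everywhere positive.

We observe $n$ independent copies of $(X,Y,Z)$ from (1), with $Z\sim Q_{\rm tr}$. An *estimator* $\hat f_n(x)$ is a jointly measurable function of the sample and of $x$. It may use $f_0$, and hence the residuals $U_i=Y_i-f_0(X_i)$.

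Models form a separable metric space under
$$\|M-M'\|+\int(1+u^2+\|v\|^2)\,\mathrm d|\Lambda-\Lambda'|.$$

The risk of $f$ at the shift $z\in\mathbb R^q$ and its worst-case risk are
$$\mathcal R_\theta(z,f)=\mathrm E_\Lambda\big[\{U+(f_0-f)(Mz+V)\}^2\big],\qquad \overline{\mathcal R}_\theta(f)=\sup_z\mathcal R_\theta(z,f).$$
The latter is also the supremum over all test laws of $Z$. The structural function has constant risk $\sigma_\Lambda^2=\mathrm E_\Lambda[U^2]$.

For a subspace $S$, let $x_S$ be the orthogonal projection of $x$ onto $S$. Write $\operatorname{mmse}(U\mid\Xi)=\mathrm E[(U-\mathrm E[U\mid\Xi])^2]$ and define
$$\delta_{\Lambda,S}(x)=\mathrm E_\Lambda[U\mid V_{S^\perp}=x_{S^\perp}],\qquad \ell_\Lambda(S)=\operatorname{mmse}(U\mid V_{S^\perp}).$$
The *shift space* of $\theta$ is $S=\operatorname{im}(M)$. We write $S'$, $S_0$ and so on for the shift spaces of $\theta'$, $\theta_0$ and so on.

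The BCF is $f_0+\delta_\theta$, where $\delta_\theta=\delta_{\Lambda,S}$. Its risk at every shift is $\mathcal R^\star_\theta=\ell_\Lambda(S)$. No function has smaller worst-case risk; see Gnecco et al. (2023, Section 4.2), or (5) and Lemma 11(c) below for the present setting.

**Definition 1 (Learnability).** Let $\rho_n\in(0,\infty]$. A class $\Theta$ of models is *learnable at radius* $(\rho_n)$ if, for every $\varepsilon>0$, there are estimators such that
$$\mathbb P_\theta\Big(\sup_{\|z\|\le\rho_n}\mathcal R_\theta(z,\hat f_n)\le\mathcal R_\theta^\star+\varepsilon\Big)\longrightarrow1\qquad\text{for all }\theta\in\Theta.$$
It is *learnable* if this holds with $\rho_n=\infty$.

This is a weak requirement. It asks for neither a rate nor uniformity over $\Theta$.

**Remark 2 (Knowledge of $f_0$).** Revealing $f_0$ makes $\theta$ identifiable and removes the problem of extrapolating $f_0$. Our negative results therefore also hold when $f_0$ is unknown, and they apply to the ControlTwicing estimator of Gnecco et al. (2023).

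In the positive parts of Theorems 5 and 10, and in Theorem 8 with a least squares first stage, $f_0$ may be replaced by any pilot $\tilde f_n$ with $\mathrm E\|\tilde f_n-f_0\|_\infty^2\to0$. This changes each candidate predictor and each root mean squared error in the proofs by at most $2\|\tilde f_n-f_0\|_\infty$.

## 3 Learnability under Unbounded Shifts

### 3.1 Almost Every Model

Our first result needs only the dilations of a single test distribution.

**Theorem 3 (The entire gain is lost).** *Assume Setting 1. Let $Z_0\in\mathbb R^q$ be a random vector with $\mathbb P(Z_0=0)=0$, and let $Q_k$ be the law of $kZ_0$ for $k\in\mathbb N$. Fix $\Lambda\in\mathcal L$ and any sequence of estimators. For Lebesgue almost every $M$, almost surely under $\theta=(M,\Lambda)$,*
$$\overline{\mathcal R}_\theta(\hat f_n)\ \ge\ \limsup_{k\to\infty}\int\mathcal R_\theta(z,\hat f_n)\,\mathrm dQ_k(z)\ \ge\ \sigma_\Lambda^2\qquad\text{for all }n.$$

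The proof is in Appendix A.2. The estimators may know $\Lambda$ as well as $f_0$. The choice $Q_k=N(0,k^2I_q)$ gives the family of shifts for which Gnecco et al. (2023) verify optimality of the BCF.

### 3.2 Which Classes Are Learnable

Theorem 3 leaves open which null sets of matrices can be learned. The answer depends only on pairs of models.

**Definition 4 (Hedging cost).** For models $\theta=(M,\Lambda)$ and $\theta'=(M',\Lambda')$, let
$$D(\theta,\theta')=\ell_\Lambda(S+S')-\ell_\Lambda(S).$$

This is the extra risk, under $\theta$, of using a boosting term that is invariant along both shift spaces.

**Theorem 5 (Characterization of learnability).** *Assume Setting 1. For any class $\Theta$ of models, the following are equivalent.*

1. *$\Theta$ is learnable.*
2. *For every $\varepsilon>0$, $\Theta$ is a countable union of sets within each of which $D(\theta,\theta')\le\varepsilon$ for all pairs.*
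3. *There is a countable set $\mathcal F$ of functions with $\inf_{f\in\mathcal F}\overline{\mathcal R}_\theta(f)=\mathcal R_\theta^\star$ for all $\theta\in\Theta$.*

The proof is in Appendix A.3. Two distinct shift spaces, however close, separate by one noise standard deviation at some distance from the origin. A single observation there cannot tell them apart. A predictor can be nearly optimal for both only if the boosting term is nearly constant in the directions in which they separate. If this holds for all pairs in a small piece of $\Theta$, then all its shift spaces lie on one Lipschitz graph. A boosting term bent along that graph serves the whole piece.

The directions in which the boosting term is constant form the subspace
$$F_\theta=\{c\in\mathbb R^p:\ \delta_\theta(\cdot+tc)=\delta_\theta\text{ a.e., for every }t\in\mathbb R\}\supseteq S.$$
Call $\theta$ *nondegenerate* if $F_\theta=S$. When $q=p-1$, this holds whenever boosting helps, that is, whenever $\mathcal R^\star_\theta<\sigma_\Lambda^2$.

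**Corollary 6 (Countability).** *A class with countably many shift spaces is learnable. A learnable class of nondegenerate models has countably many shift spaces.*

Thus one can learn the BCF if the shift space is spanned by an unknown subset of the coordinate axes. In contrast, any given estimator is consistent in worst-case risk for only countably many shift spaces of nondegenerate models. For degenerate models, the geometry of the class matters.

**Example 1 (A learnable continuum).** Let $p\ge3$, $q=1$, $V\sim N(0,I_p)$ and $U=V_1+\epsilon$, with $\epsilon\sim N(0,1)$ independent of $V$. Then $\ell_\Lambda(S)=1+\|(e_1)_S\|^2$.

First consider $M=e_1+se_2$ for $s\in[1,2]$. Any two distinct members span a plane containing $e_1$, so $D\ge1/2$. No uncountable subfamily is learnable.

Next consider $M=e_1+\omega$, where $\omega$ ranges over the unit vectors orthogonal to $e_1$. The space $S+S'$ is spanned by the orthogonal vectors $e_1+(\omega+\omega')/2$ and $\omega-\omega'$. Hence
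$$D(\theta,\theta')=\frac{\|\omega-\omega'\|^2}{16-2\|\omega-\omega'\|^2}.$$
By Theorem 5, this $(p-2)$-dimensional family is learnable.

Although the noise is Gaussian and every boosting term is linear, the fitted correction $\hat f_n-f_0$ cannot always be affine. An affine correction has finite worst-case risk only if its slope is orthogonal to $e_1+\omega$. For a nonzero slope this holds on a null set of $\omega$, so the Fubini argument of Appendix A.2 applies.

## 4 The Horizon of Boosting

We now let the size of the shifts depend on $n$. For $\Sigma\succ0$, let $N\sim N(0,\Sigma)$ be independent of $(U,V)$, and define
$$\Psi_{\theta,\Sigma}(t)=\operatorname{mmse}\big(U\mid(V+tN)_{S^\perp}\big),\qquad \Psi_{\theta,\Sigma}(\infty)=\sigma^2_\Lambda. \tag{2}$$

**Proposition 7 (The risk curve).** *The function $\Psi_{\theta,\Sigma}$ is continuous and nondecreasing on $[0,\infty]$, and $\Psi_{\theta,\Sigma}(0)=\mathcal R^\star_\theta$. If $\mathcal R^\star_\theta<\sigma_\Lambda^2$, then $\mathcal R^\star_\theta<\Psi_{\theta,\Sigma}(t)<\sigma_\Lambda^2$ for $0<t<\infty$.*

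The proof is in Appendix A.4.

### 4.1 Estimation

**Assumption 1 (First stage).** Under $\theta$, the matrix $\sqrt n(\hat M-M)$ converges in distribution to a matrix with independent $N(0,\Sigma)$ columns, where $\Sigma\succ0$. Moreover, $\hat\Sigma\to\Sigma$ in probability.

Least squares regression of $X$ on $Z$, together with its residual covariance, satisfies this in every model with $\Sigma=\operatorname{Cov}(V)$.

Let $\hat R$ be an orthonormal basis of $\ker(\hat M^\top)$, and let $\hat M^\dagger$ be the Moore–Penrose inverse. Define a bandwidth and weights by
$$\tau(x)=\max\Big\{\frac{\|\hat M^\dagger x\|}{\sqrt n},\ n^{-1/(4p)}\Big\},$$
$$w_i(x)=\exp\Big(-\frac{(x-X_i)^\top\hat R(\hat R^\top\hat\Sigma\hat R)^{-1}\hat R^\top(x-X_i)}{2\tau(x)^2}\Big).$$
Writing $[\,\cdot\,]_K$ for clipping to $[-K,K]$, set
$$\hat f_n(x)=f_0(x)+\left[\frac{\sum_iw_i(x)U_i}{\sum_iw_i(x)}\right]_K. \tag{3}$$
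If $\hat M$ is rank deficient or $\hat\Sigma$ is not positive definite, set $\hat f_n=f_0$.

The quantity $\|\hat M^\dagger x\|^2/n$ estimates the first-stage leverage of the test point. Near the training data, (3) is an ordinary kernel estimate of the BCF. Far away, the weights flatten and the boosting term fades.

**Theorem 8 (Risk at all distances).** *Assume Setting 1 and Assumption 1, and put $\varepsilon_K=\mathrm E[(|U|-K)_+^2]$. The estimator (3) has the following properties.*

*(a)*
$$\limsup_{n\to\infty}\ \sup_{z\in\mathbb R^q}\Big|\mathrm E_\theta\mathcal R_\theta(z,\hat f_n)-\Psi_{\theta,\Sigma}(\|z\|/\sqrt n)\Big|\le\varepsilon_K.$$

*(b) If $\rho_n=o(\sqrt n)$, then*
$$\sup_{\|z\|\le\rho_n}\mathcal R_\theta(z,\hat f_n)\le\mathcal R^\star_\theta+\varepsilon_K+o_p(1).$$

The proof is in Appendix A.5. It requires no smoothness of the control function or of the noise density. The clipping error $\varepsilon_K$ tends to zero as $K\to\infty$.

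### 4.2 Optimality

**Assumption 2 (Finite information).** For the density $\lambda$ of $\Lambda$, the family $a\mapsto\lambda(u,v-a)$ is differentiable in quadratic mean, with Fisher information $J\succ0$.

**Theorem 9 (Exact optimal risk).** *Assume Setting 1 and fix $\Lambda$ satisfying Assumption 2. Let $\pi$ be a probability measure with a continuous density of compact support in $\mathcal M$. Suppose that $\rho_n\to\infty$ and $\rho_n/\sqrt n\to t\in[0,\infty]$. Then, with $\theta=(M,\Lambda)$,*
$$\lim_{n\to\infty}\ \inf_{\hat f_n}\int\sup_{\|z\|\le\rho_n}\mathrm E_\theta\mathcal R_\theta(z,\hat f_n)\,\pi(\mathrm dM)=\int\Psi_{\theta,J^{-1}}(t)\,\pi(\mathrm dM). \tag{4}$$
*Up to $\varepsilon_K$, the estimator (3) with an efficient first stage attains this value for all $t$ and $\pi$ simultaneously.*

The proof is in Appendix A.6. The support of $\pi$ may be arbitrarily small. Averaging over it excludes estimators that simply guess $M$.

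**Example 2 (Gaussian noise).** Let $p=2$, $M=e_1$, $V\sim N(0,I_2)$ and $U=\gamma V_2+\epsilon$, with $\gamma\ne0$ and $\epsilon\sim N(0,1)$ independent of $V$. The BCF has risk $1$, the structural function has risk $1+\gamma^2$, and $J=\operatorname{diag}(1,1+\gamma^2)$. At the shift $z=t\sqrt n$, the limiting prediction errors have the following second moments.

| Boosting term | First stage | Second moment |
|---|---|---|
| Plug-in $\gamma\hat R^\top x$, with $\hat R$ oriented towards $e_2$ | Least squares | $1+\gamma^2t^2$ |
| (3), with $K\to\infty$ | Least squares | $1+\gamma^2t^2/(1+t^2)$ |
| (3), with $K\to\infty$ | Efficient | $1+\gamma^2t^2/(1+\gamma^2+t^2)$ |

Plug-in boosting is harmful once $t>1$. The other two curves stay below $1+\gamma^2$.

### 4.3 A Dichotomy

The countability barrier does not depend on allowing infinitely large shifts. It appears as soon as the shifts reach order $\sqrt n$.

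**Theorem 10 (Small shifts or countably many spaces).** *Assume Setting 1. Let $\mathcal S$ be any set of $q$-dimensional subspaces of $\mathbb R^p$, and suppose that $\rho_n/\sqrt n\to t\in[0,\infty]$. The class of all models with shift space in $\mathcal S$ is learnable at radius $(\rho_n)$ if and only if $t=0$ or $\mathcal S$ is countable.*

The proof is in Appendix A.7.

## 5 Conclusion and Future Work

Identifiability of the BCF does not make its worst-case guarantee learnable. Without prior knowledge of the shift space, the full gain from boosting is available for shifts of order $o(\sqrt n)$. It decays along the curve (2) at order $\sqrt n$ and vanishes beyond it. Theorem 5 describes exactly what prior knowledge restores the guarantee for all shifts.

Two questions remain. Our positive results assume that $f_0$ is known or uniformly estimable, and estimating an unbounded parametric $f_0$ would change the risk curve. Also, the supremum in (4) lies outside the expectation. If the shift may depend on the training sample, the lower bound still holds, and it is sharp for $t=0$ and $t=\infty$. We have not determined that value for intermediate $t$.

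## Appendix A. Proofs

### A.1 Preliminaries

Write $f=f_0+h$ and $r_\Lambda(h,a)=\mathrm E_\Lambda[(U-h(V+a))^2]$, so that $\mathcal R_\theta(z,f)=r_\Lambda(h,Mz)$.

Translation is continuous in $L_1$. Truncating the loss therefore expresses $r_\Lambda(h,\cdot)$ as a supremum of continuous functions, so it is lower semicontinuous. Suprema of risks over $z$ can thus be taken over countable dense sets, and they are measurable. The laws of the sample are all dominated by $\mu_n=(\mathrm{Leb}\otimes Q_{\rm tr})^{\otimes n}$.

For a random vector $A$ independent of $(U,V)$, put $m_\Lambda(A)=\operatorname{mmse}(U\mid V+A)$. This depends only on the law of $A$, is unchanged by adding a constant to $A$, and is at most $\sigma^2_\Lambda$. For every $h$,
$$\mathrm E\,r_\Lambda(h,A)\ge m_\Lambda(A). \tag{5}$$

**Lemma 11.**

*(a) Suppose that the total variation distance between the laws of $(U_k,\Xi_k)$ and $(U_k',\Xi_k')$ tends to zero, and that $U_k^2$ and $U_k'^2$ are uniformly integrable. Then $\operatorname{mmse}(U_k\mid\Xi_k)-\operatorname{mmse}(U_k'\mid\Xi_k')\to0$.*

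*(b) Suppose that $\Lambda_k\to\Lambda$ and that $A_k\to A$ in distribution. Then the law of $(U,V+A_k)$ under $\Lambda_k$ converges in total variation to that of $(U,V+A)$ under $\Lambda$. In particular, $m_{\Lambda_k}(A_k)\to m_\Lambda(A)$.*

*(c) Let $B$ have a Lebesgue density on a subspace $S$, and let $A$, $B$ and $(U,V)$ be independent. Then $m_\Lambda(A+TB)\to\operatorname{mmse}(U\mid(V+A)_{S^\perp})$ as $T\to\infty$.*

*(d) The map $\theta\mapsto\mathcal R^\star_\theta$ is continuous.*

**Proof.** (a) The square root of the mmse is 1-Lipschitz in the target with respect to the $L_2$ norm. By uniform integrability, it suffices to treat targets clipped to $[-K,K]$. Predictions may then be restricted to the same interval, so the loss is at most $4K^2$. The two infima differ by at most $4K^2$ times the total variation distance.

(b) Couple the shifts so that $A_k\to A$ almost surely. The $L_1$ distance between the two densities is at most
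$$\|\lambda_k-\lambda\|_1+\mathrm E\|\lambda(\cdot,\cdot-A_k)-\lambda(\cdot,\cdot-A)\|_1,$$
which tends to zero. Convergence in our metric makes $U^2$ uniformly integrable, so (a) applies.

(c) For fixed $s\in S$, the total variation distance between $s+TB$ and $TB$ tends to zero. Conditioning on $(U,V,A)$ gives the same conclusion for
$$(U,\ V+A+TB)\qquad\text{and}\qquad(U,\ (V+A)_{S^\perp}+TB).$$
In the second pair, the component in $S$ is independent of everything else. Now apply (a).

(d) If $\theta_k\to\theta$, choose orthogonal matrices $O_k\to I$ with $O_kS_k=S$. The vectors $V_{S_k^\perp}$ and $(O_kV)_{S^\perp}$ generate the same $\sigma$-field. Rotations act continuously on $L_1$, so the law of $(U,O_kV)$ under $\Lambda_k$ converges to $\Lambda$ in total variation. Apply (a). ∎

### A.2 Proof of Theorem 3

First fix a deterministic $h$. For $\varepsilon>0$ and $k_0\in\mathbb N$, consider
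$$\mathcal B=\{M:\ \mathrm E\,r_\Lambda(h,kMZ_0)\le\sigma_\Lambda^2-\varepsilon\text{ for all }k\ge k_0\}.$$
Suppose that $\mathcal B$ has positive measure. Draw $\bar M$ from a Lebesgue density concentrated on $\mathcal B$, independently of $Z_0$. The linear map $M\mapsto Mz$ is onto $\mathbb R^p$ for $z\neq0$, so $\bar MZ_0$ has a density on $\mathbb R^p$. By (5) and Lemma 11(c),
$$\sigma_\Lambda^2-\varepsilon\ge m_\Lambda(k\bar MZ_0)\longrightarrow\sigma^2_\Lambda,$$
a contradiction. Taking a countable union, the set of $M$ for which the limit superior is below $\sigma^2_\Lambda$ is null.

Now fix $n$. The set of pairs consisting of a matrix and a sample for which the claim fails is measurable. We have shown that its section at every sample is Lebesgue null. By Fubini's theorem, its section at almost every $M$ is $\mu_n$-null, and hence has probability zero. Take a union over $n$. ∎

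### A.3 Proofs of Theorem 5 and Corollary 6

**Lemma 12 (Two nearby models).** *Let $\theta_k,\theta_k'\to\theta_0$ and $M_k'z_k'-M_kz_k\to c$. Suppose that there are functions $f_k$ such that, for every $T>0$,*
$$\limsup_k\ \sup_{\|y\|\le T}\max\big\{\mathcal R_{\theta_k}(z_k+y,f_k),\ \mathcal R_{\theta_k'}(z_k'+y,f_k)\big\}\le\mathcal R^\star_{\theta_0}.$$
*Then $\delta_{\theta_0}(\cdot+c)=\delta_{\theta_0}$ almost everywhere.*

**Proof.** Let $B$ be uniform on the unit ball of $\mathbb R^q$, and let $I\in\{0,1\}$ be an independent fair coin. Define $(U,\Xi_k)$ as follows.

- If $I=0$, draw $(U,V)\sim\Lambda_k$ and set $\Xi_k=V+TM_kB$.
- If $I=1$, draw $(U,V)\sim\Lambda_k'$ and set $\Xi_k=V+M_k'z_k'-M_kz_k+TM_k'B$.

Predicting $U$ by $(f_k-f_0)(\Xi_k+M_kz_k)$ shows that $\limsup_k\operatorname{mmse}(U\mid\Xi_k)\le\mathcal R^\star_{\theta_0}$. Apply Lemma 11(b) to each half of the mixture, and then apply Lemma 11(a). This gives $m_{\Lambda_0}(Ic+TM_0B)\le\mathcal R^\star_{\theta_0}$. Letting $T\to\infty$, we obtain under $\Lambda_0$ that
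$$\operatorname{mmse}\big(U\mid(V+Ic)_{S_0^\perp}\big)\le\mathcal R^\star_{\theta_0}.$$

Write the conditional mean on the left as $\chi(V+Ic)$. It is a function of $(V_{S_0^\perp},I)$, given which $U$ has conditional mean $\delta_{\theta_0}(V)$. The left side therefore equals
$$\mathcal R^\star_{\theta_0}+\mathrm E\big[(\delta_{\theta_0}(V)-\chi(V+Ic))^2\big],$$
and the last term must vanish. Since $V$ has a positive density, both $\chi$ and $\chi(\cdot+c)$ equal $\delta_{\theta_0}$ almost everywhere. ∎

**Lemma 13 (Cone condition).** *Fix $\theta_0$ and $\varepsilon>0$, and put $F=F_{\theta_0}$. There are constants $\kappa,\eta,L>0$, a bounded $L$-Lipschitz function $g:F^\perp\to\mathbb R$, and an open product neighborhood $\mathcal N$ of $\theta_0$ with the following properties.*

*(a) Every $\theta=(M,\Lambda)\in\mathcal N$ satisfies $\mathcal R^\star_\theta\le\mathcal R^\star_{\theta_0}+\eta$ and*
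$$\beta(\Lambda):=\mathrm E_\Lambda\big[(|U-g(V_{F^\perp})|+L\kappa\|V\|)^2\big]<\mathcal R_\theta^\star+\varepsilon. \tag{6}$$

*(b) If one function has worst-case risk at most $\mathcal R^\star_{\theta_0}+2\eta$ in both $\theta,\theta'\in\mathcal N$, then*
$$\|c_{F^\perp}\|\le\kappa\|c_F\|\qquad\text{for all }c\in S+S'. \tag{7}$$

**Proof.** By Fubini's theorem and the definition of $F$, the function $\delta_{\theta_0}$ agrees almost everywhere with a function of $x_{F^\perp}$. Bounded Lipschitz functions are dense in $L_2$. We can therefore choose $g$, and then $\kappa$, so that (6) holds at $\theta_0$. Both $\beta$ and $\mathcal R^\star$ are continuous. Hence, for any $\eta$, part (a) holds on all sufficiently small neighborhoods.

Suppose that (b) fails for every such choice of $\eta$ and $\mathcal N$. Then there are models $\theta_k,\theta_k'\to\theta_0$, functions $f_k$ with worst-case risk at most $\mathcal R^\star_{\theta_0}+o(1)$ in both, and unit vectors $c_k\in S_k+S_k'$ violating (7). Along a subsequence, $c_k$ converges to a unit vector $c\notin F$.

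For any $t\in\mathbb R$, write $tc_k=M_k'z_k'-M_kz_k$. Lemma 12 gives $\delta_{\theta_0}(\cdot+tc)=\delta_{\theta_0}$ almost everywhere. Thus $c\in F$, a contradiction. ∎

**Proof of Theorem 5.** We show that each of the three statements is equivalent to the following one.

(∗) For every $\varepsilon>0$, $\Theta$ is a countable union of sets $\mathcal A_j$, each with a tuple $(F_j,\kappa_j,L_j,g_j)$ for which (6) holds at all members and (7) holds for all pairs.

*Step 1: each statement implies (∗).* By separability, countably many neighborhoods from Lemma 13, with centers in $\Theta$, cover $\Theta$. Fix one of them, say $\mathcal N$, with its constant $\eta$. It suffices to cover $\Theta\cap\mathcal N$ by countably many subsets within which (7) holds for all pairs.

Under statement 3, use the sets $\{\theta\in\Theta\cap\mathcal N:\overline{\mathcal R}_\theta(f)\le\mathcal R^\star_\theta+\eta\}$ for $f\in\mathcal F$. Lemma 13(b) applies to every pair in such a set.

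Under statement 2, use the pieces on which $D\le\eta$, intersected with $\mathcal N$. For a pair in one piece, the function $f_0+\delta_{\Lambda,S+S'}$ has worst-case risk
$$\ell_\Lambda(S+S')\le\mathcal R^\star_{\theta_0}+2\eta$$
in both $(M,\Lambda)$ and $(M',\Lambda)$. These two models lie in the product set $\mathcal N$, so Lemma 13(b) applies.

Under statement 1, take estimators for the tolerance $\eta$, and let $G_{n,\theta}$ be the event $\{\overline{\mathcal R}_\theta(\hat f_n)\le\mathcal R^\star_\theta+\eta\}$. The sets
$$\Theta_n=\{\theta\in\Theta\cap\mathcal N:\ \mathbb P_\theta(G_{n,\theta})>2/3\}$$
cover $\Theta\cap\mathcal N$. Since $L_1(\mu_n)$ is separable, each $\Theta_n$ splits into countably many pieces whose sample laws are within total variation distance $1/3$ of each other. For a pair in one piece, $\mathbb P_\theta(G_{n,\theta}\cap G_{n,\theta'})>0$. The function fitted to any sample in this intersection satisfies the hypothesis of Lemma 13(b).

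*Step 2: (∗) implies statements 2 and 3.* Fix a nonempty piece $\mathcal A$ and drop its index. Let $\Gamma$ be the union of its shift spaces. Any difference of two points of $\Gamma$ lies in some $S+S'$. By (7), $\Gamma$ is therefore the graph of a $\kappa$-Lipschitz map from a subset of $F$ to $F^\perp$.

A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun, 1934). Let $\psi:F\to F^\perp$ be such an extension, and define
$$h(x)=g\big(x_{F^\perp}-\psi(x_F)\big). \tag{8}$$
If $a$ lies on the graph of $\psi$, then
$$|h(V+a)-g(V_{F^\perp})|\le L\|\psi(a_F+V_F)-\psi(a_F)\|\le L\kappa\|V\|.$$
Consequently,
$$r_\Lambda(h,a)\le\beta(\Lambda)\qquad\text{for all }\Lambda\in\mathcal L\text{ and all }a\in\operatorname{graph}(\psi). \tag{9}$$
By (6), $f_0+h$ is within $\varepsilon$ of optimal throughout $\mathcal A$. Collecting these functions over all pieces and over $\varepsilon=1,1/2,\dots$ proves statement 3.

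For a single pair in $\mathcal A$, condition (7) puts $S+S'$ inside the graph of a *linear* map $\psi$ of norm at most $\kappa$. With this choice, (8) is constant along $S+S'$. Hence
$$\ell_\Lambda(S+S')\le r_\Lambda(h,0)\le\beta(\Lambda)<\ell_\Lambda(S)+\varepsilon,$$
which proves statement 2.

*Step 3: (∗) implies statement 1.* Let $\psi_j$, $h_j$ and $\beta_j$ belong to the $j$th piece, as in (8) and (9). The set
$$\mathcal C_j=\{M:\operatorname{im}(M)\subseteq\operatorname{graph}(\psi_j)\}$$
is closed. Let $\hat M=M+O_p(n^{-1/2})$ be the least squares estimator. Let $\hat\beta_j$ be the empirical version of $\beta_j(\Lambda)$, computed from $U_i$ and $X_i-\hat MZ_i$. It is consistent for each $j$, because the expression being squared in (6) is Lipschitz in $(U,V)$.

We also need a consistent estimator of $\mathcal R^\star_\theta$. Take bounded Lipschitz functions $\phi_1,\phi_2,\dots$ that approximate every compactly supported continuous function on $\mathbb R^p$ uniformly. After inserting zero functions, we may assume that the supremum norm and Lipschitz constant of $\phi_l$ are at most $l$. With $\hat S=\operatorname{im}(\hat M)$, put
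$$\hat{\mathcal R}=\min_{l\le1+\log n}\frac1n\sum_{i=1}^n\big\{U_i-\phi_l((X_i)_{\hat S^\perp})\big\}^2.$$
Replacing $\hat S$ by $S$ changes the square root of each average by $O_p(n^{-1/2}\log n)$, uniformly in $l$. After this replacement, the average of $\phi_l^2-2U_i\phi_l$ has standard deviation $O(l^2n^{-1/2})$. These standard deviations sum to $o(1)$ over $l\le1+\log n$. Hence $\hat{\mathcal R}\to\mathcal R_\theta^\star$ in probability.

Return $f_0+h_j$ for the smallest $j$ that satisfies
$$\operatorname{dist}(\hat M,\mathcal C_j)\le n^{-1/4}\qquad\text{and}\qquad\hat\beta_j\le\hat{\mathcal R}+\varepsilon.$$
Return $f_0$ if there is no such $j$.

Suppose that $\theta\in\mathcal A_{j_0}$. With probability tending to one, $j_0$ passes both tests. Also with probability tending to one, each of the finitely many $j\le j_0$ with $M\notin\mathcal C_j$ or $\beta_j(\Lambda)>\mathcal R^\star_\theta+2\varepsilon$ fails a test. On these events, (9) bounds the worst-case risk of the returned function by $\mathcal R^\star_\theta+2\varepsilon$. ∎

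**Proof of Corollary 6.** The cost $D$ vanishes for models with the same shift space, which gives the first claim. For the second, the subspaces $F_j$ in Step 1 have dimension $q$, because the centers are nondegenerate. By (7), projection onto $F_j$ is injective on $S+S'$. Thus $\dim(S+S')\le q$, and $S=S'$ throughout each piece. ∎

### A.4 Proof of Proposition 7

Increasing $t$ amounts to adding independent Gaussian noise, which cannot reduce the mmse. Continuity at finite $t$ follows from Lemma 11(a,b). At infinity, Lemma 11(c) gives $\sigma_\Lambda^2\ge\Psi_{\theta,\Sigma}(t)\ge m_\Lambda(tN)\to\sigma^2_\Lambda$.

Let $0<t<\infty$. If $\Psi_{\theta,\Sigma}(t)=\mathcal R_\theta^\star$, then $\delta_\theta(V)$ is almost surely a function of $(V+tN)_{S^\perp}$. The pair $(V_{S^\perp},(V+tN)_{S^\perp})$ has an almost everywhere positive density. Hence $\delta_\theta$ is constant, and so zero.

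If $\Psi_{\theta,\Sigma}(t)=\sigma_\Lambda^2$, then the product of $\delta_\theta$ with the density of $V_{S^\perp}$ has vanishing Gaussian convolution. Taking Fourier transforms again gives $\delta_\theta=0$. ∎

### A.5 Proof of Theorem 8

Put $d=p-q$ and $b_n=n^{-1/(4p)}$, and let $R$ be an orthonormal basis of $S^\perp$. The weights do not depend on the choice of basis $\hat R$, so we may assume that $\hat R-R=O_p(n^{-1/2})$.

(a) By compactness and Proposition 7, it suffices to consider deterministic shifts $z_n=t_n\sqrt n\,\omega_n$ along a subsequence, where $t_n\to t\in[0,\infty]$ and the unit vectors $\omega_n$ converge. Let $(U,V)$ be the test noise, and set
$$X=Mz_n+V,\qquad W=R^\top V,\qquad s_n=\max(t_n,b_n).$$

*The test point.* Since $\hat M^\dagger X=z_n+O_p(n^{-1/2}\|z_n\|+1)$, we have $\tau(X)/s_n\to1$ in probability. Since $\hat R^\top\hat M=0$,
$$\hat R^\top X=W+s_n\xi_n,\qquad\xi_n=-\frac{t_n}{s_n}\hat R^\top\sqrt n(\hat M-M)\omega_n+o_p(1).$$
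The vectors $\xi_n$ are tight. If $t>0$, then $(U,V,\xi_n)$ converges in distribution to $(U,V,R^\top N)$, where $N\sim N(0,\Sigma)$ is independent of $(U,V)$.

The weights can be written as $w_i(X)=\varphi_n((\hat R^\top X_i-W)/s_n)$, where
$$\varphi_n(y)=\exp\{-(y-\xi_n)^\top\Omega_n^{-1}(y-\xi_n)/2\}$$
and $\Omega_n\to R^\top\Sigma R$ in probability.

*The empirical sums.* Let $g_0$ be the density of $W$, and put $g_1(w)=\mathrm E[U\mid W=w]\,g_0(w)$. For $j\in\{0,1\}$ define
$$I_{n,j}=\int g_j(w)\,\varphi_n((w-W)/s_n)\,\mathrm dw.$$

Consider the functions $(u,w)\mapsto u^je^{-P(w)}$, where $P$ ranges over nonnegative polynomials of degree at most two. They form a VC-subgraph class with a square-integrable envelope. Empirical means over such a class are uniformly within $O_p(n^{-1/2})$ of their expectations (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.14.1).

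Moreover, $R^\top X_i=R^\top V_i$, the Lipschitz constant of $\varphi_n$ is $O_p(1)$, and $\mathrm E[|U_i|^j\|X_i\|]<\infty$. Replacing $\hat R^\top X_i$ by $R^\top V_i$ therefore costs $O_p(n^{-1/2}/s_n)$. Since $n^{-1/2}b_n^{-d-1}\le n^{-1/4}$, we obtain
$$\frac1n\sum_iU_i^jw_i(X)=I_{n,j}+o_p\big(\min(s_n,1)^d\big). \tag{10}$$

*The limit of the ratio in (3).* There are three cases.

- If $t=0$, then $s_n\to0$. Almost surely, $W$ is a Lebesgue point of $g_0$ and $g_1$, and $g_0(W)>0$. With arbitrarily high probability, $\varphi_n$ is bounded by a fixed multiple of a centered Gaussian density. Hence $s_n^{-d}I_{n,j}-g_j(W)\int\varphi_n\to0$ in probability. By (10), the ratio converges in probability to $\mathrm E[U\mid W]$.
- If $0<t<\infty$, then $I_{n,j}$ is a continuous function of $(W,\xi_n,s_n,\Omega_n)$, and $I_{n,0}$ has a positive limit. By (10) and Bayes' formula, the ratio converges in distribution, jointly with $U$, to $\mathrm E[U\mid W+tR^\top N]$.
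- If $t=\infty$, the Lipschitz bound gives $I_{n,j}-\varphi_n(0)\mathrm E[U^j]\to0$ in probability. Also, $\varphi_n(0)$ is bounded away from zero in probability. The ratio therefore converges to $\mathrm E[U]=0$.

Call the limit $\hat U_t$. In each case it is a conditional expectation of $U$ with mean squared error $\Psi_{\theta,\Sigma}(t)$. The squared prediction error of (3) is at most $2U^2+2K^2$. Uniform integrability and orthogonality give
$$\mathrm E_\theta\mathcal R_\theta(z_n,\hat f_n)\longrightarrow\mathrm E[(U-[\hat U_t]_K)^2]=\Psi_{\theta,\Sigma}(t)+\mathrm E[(|\hat U_t|-K)_+^2].$$
By Jensen's inequality, the last term is at most $\varepsilon_K$.

(b) Choose a sample-dependent $z_n$ that attains the supremum to within $1/n$. It can be chosen measurably from a countable dense subset of the ball. The argument for $t=0$ still applies: the empirical bound is uniform, $\xi_n$ is tight, and $b_n\le s_n\le\max(\rho_n/\sqrt n,b_n)\to0$.

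Thus $(\hat f_n-f_0)(X)\to[\delta_\theta(V)]_K$ in probability and, by boundedness, in $L_2$. The conditional $L_2$ distance given the sample then tends to zero in probability, which proves the claim. ∎

### A.6 Proof of Theorem 9

An observation $(U,X,Z)$ has density $\lambda(u,x-Mz)$ with respect to $\mathrm{Leb}\otimes Q_{\rm tr}$. Assumption 2, continuity of translation in $L_2$ and dominated convergence show that its square root is continuously differentiable in $M$ as an $L_2$-valued map. The information matrix is $I_q\otimes J$. On the event that the design has full rank, the least squares error does not depend on $M$. Least squares is therefore uniformly $\sqrt n$-consistent.

*Upper bound.* In a model with a continuously differentiable root density and nonsingular information, Le Cam's discretized one-step construction turns a $\sqrt n$-consistent estimator into an asymptotically normal one whose covariance is the inverse information (Bickel et al., 1993, Section 2.5). This construction uses the fixed law $\Lambda$, and it gives Assumption 1 with $\hat\Sigma=\Sigma=J^{-1}$.

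By Theorem 8(a) and Proposition 7, the integrand on the left of (4) then has limit superior at most $\Psi_{\theta,J^{-1}}(t)+\varepsilon_K$. It is bounded by $2\sigma^2_\Lambda+2K^2$. Integrate and let $K\to\infty$.

*Lower bound.* Choose a finite $t'\in[0,t)$, or $t'=0$ if $t=0$. Fix $T>0$ and a unit vector $\omega$, and let $B$ be uniform on the unit ball of $\mathbb R^q$, independently of everything else. The shift $z_n=t'\sqrt n\,\omega+TB$ has norm at most $\rho_n$ for large $n$.

Draw $\bar M\sim\pi$, and then draw the sample from $(\bar M,\Lambda)$. Let $\nu_n$ be the conditional law of $\bar Mz_n$ given the sample. Applying (5) conditionally shows that, for every estimator, the integral on the left of (4) is at least
$$\int\mathrm E_\theta[m_\Lambda(\nu_n)]\,\pi(\mathrm dM). \tag{11}$$

We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It requires differentiability in quadratic mean with nonsingular information, uniformly consistent tests against the complement of each ball around the true parameter, and a prior density that is continuous and positive there. It states that the posterior of the rescaled parameter approaches, in total variation and in probability, a normal law with tight mean and covariance equal to the inverse information. Least squares supplies the tests, so the theorem applies at $\pi$-almost every $M$.

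For such $M$, write $\bar M=M+(\Delta_n+H_n)/\sqrt n$. Here $\Delta_n$ is a tight function of the sample, and the posterior of $H_n$ approaches the law with independent $N(0,J^{-1})$ columns. Up to a term determined by the sample,
$$\bar Mz_n=t'H_n\omega+TMB+T(\Delta_n+H_n)B/\sqrt n.$$
The conditional law of the right side converges weakly, in probability, to that of $t'N+TMB$ with $N\sim N(0,J^{-1})$. By translation invariance, Lemma 11(b) and bounded convergence, (11) tends to
$$\int m_\Lambda(t'N+TMB)\,\pi(\mathrm dM).$$
Let $T\to\infty$ using Lemma 11(c), and then let $t'\to t$ using Proposition 7. ∎

### A.7 Proof of Theorem 10

**("if")** For countable $\mathcal S$, apply Corollary 6.

For $t=0$, use (3) with least squares. Choose as clipping level the smallest positive integer $\hat K$ with $n^{-1}\sum_i(|U_i|-\hat K)_+^2\le\varepsilon$. With probability tending to one, $\hat K$ lies in a fixed finite set of integers $K$ that satisfy $\varepsilon_K\le2\varepsilon$. Theorem 8(b), applied to each of them, bounds the excess risk by $3\varepsilon$ with probability tending to one.

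**("only if")** Suppose that $t>0$, that $\mathcal S$ is uncountable, and that the class is learnable at radius $(\rho_n)$. Fix the noise law with $V\sim N(0,I_p)$ and $U=\|V\|^2-p+\epsilon$, where $\epsilon\sim N(0,1)$ is independent of $V$. Its boosting terms are
$$\delta_\theta(x)=\|x_{S^\perp}\|^2-(p-q). \tag{12}$$
Since $\nabla_v\sqrt\lambda\in L_2$, the Hellinger distance between single observations under $M$ and $M'$ is $O(\|M-M'\|)$. The sample laws are therefore within total variation distance $C\sqrt n\|M-M'\|$, where we use the operator norm.

After permuting coordinates, uncountably many spaces in $\mathcal S$ are images of matrices whose top $q\times q$ block is $I_q$. This set of matrices has a point $M_0$ all of whose neighborhoods contain uncountably many of them.

For each $k$, take estimators for the tolerance $1/k$. For some $n_0$, infinitely many of these matrices within distance $1/k$ of $M_0$ have success probability above $2/3$ at every $n\ge n_0$. This bounded infinite set contains arbitrarily close pairs. Choose distinct members $M_k,M_k'$ whose distance $d_k$ is so small that
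$$n_k=\lfloor(3Cd_k)^{-2}\rfloor\ge\max(n_0,k).$$
At sample size $n_k$, their laws are within total variation distance $1/3$, so their success events intersect. Hence one function $f_k$ has excess risk at most $1/k$ in both models at all $\|z\|\le\rho_{n_k}$.

Since $t>0$, there is $a>0$ with $\rho_{n_k}\ge2a/d_k$ for all large $k$. Choose $z_k$ with $\|z_k\|=a/d_k$ and $\|(M_k'-M_k)z_k\|=a$. Along a subsequence, $(M_k'-M_k)z_k\to c$. The vector $c$ is nonzero and its first $q$ coordinates vanish, so $c\notin S_0$.

Since $d_k\to0$, every ball of fixed radius around $z_k$ eventually lies in $\{\|z\|\le\rho_{n_k}\}$. Lemma 11(d) and Lemma 12, with $z_k'=z_k$, give $\delta_{\theta_0}(\cdot+c)=\delta_{\theta_0}$ almost everywhere. This contradicts (12). ∎

## References

Benedek, G. M. and Itai, A. (1994). Nonuniform learnability. *Journal of Computer and System Sciences* 48, 311–323.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

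Christiansen, R., Pfister, N., Jakobsen, M. E., Gnecco, N. and Peters, J. (2022). A causal framework for distribution generalization. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 44, 6614–6630.

Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Annals of Statistics* 1, 862–871.

Delaigle, A., Hall, P. and Müller, H.-G. (2007). Accelerated convergence for nonparametric regression with coarsened predictors. *Annals of Statistics* 35, 2639–2653.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics* 22, 106–117.

Girshick, M. A. and Savage, L. J. (1951). Bayes and minimax estimates for quadratic loss functions. *Proceedings of the Second Berkeley Symposium*, 53–73.

Gnecco, N., Peters, J., Engelke, S. and Pfister, N. (2023). Boosted control functions: Distribution generalization and invariance in confounded models. arXiv:2310.05805.

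Holovchak, A., Saengkyongam, S., Meinshausen, N., Shen, X. and Gnecco, N. (2026). Invariant distributional prediction: A generative approach under exogenous shifts. arXiv:2612.22164.

Kamath, P., Tangella, A., Sutherland, D. J. and Srebro, N. (2021). Does invariant risk minimization capture invariance? *AISTATS*.

Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae* 22, 77–108.

Kostin, J., Gnecco, N. and Yang, F. (2024). Achievable distributional robustness when the robust risk is only partially identified. *NeurIPS*.

Kostin, J., Jalaldoust, K., Bareinboim, E., Kpotufe, S. and Yang, F. (2026). How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Newey, W. K., Powell, J. L. and Vella, F. (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67, 565–603.

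Rojas-Carulla, M., Schölkopf, B., Turner, R. and Peters, J. (2018). Invariant models for causal transfer learning. *Journal of Machine Learning Research* 19(36), 1–34.

Rothenhäusler, D., Meinshausen, N., Bühlmann, P. and Peters, J. (2021). Anchor regression: Heterogeneous data meet causality. *Journal of the Royal Statistical Society, Series B* 83, 215–246.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
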